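\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\bd}{\operatorname{bd}}

\title{\bf Tractable Ising Models Excluding Any Fixed Minor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likhosherstov, Maximov and Chertkov solved inference and sampling for zero-field Ising models built from planar and small components glued along at most three vertices. We enlarge their family to components of bounded genus with apices and vortices, glued along sets of bounded size. The interactions have arbitrary signs. The only restriction on their magnitudes is a bound on the total interaction at each apex and vortex vertex. For this family we give an exact sampler with polynomial expected running time and a fully polynomial randomized approximation scheme for the partition function. As a consequence, for \emph{every} fixed graph $H$, zero-field spin glasses on $H$-minor-free graphs of bounded degree can be sampled exactly at \emph{every} fixed positive temperature. Under standard complexity assumptions, the approximate inference in our theorem cannot be made exact, and neither the excluded minor nor the bound on the interactions can be dropped.
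\end{abstract}

\section{Introduction}

Let $G$ be a simple graph on $N$ vertices with real \emph{interactions} $J_e$ on its edges. The \emph{zero-field Ising model} on $G$ is the following distribution on spin configurations $X\in\{\pm1\}^{V(G)}$:
\begin{equation}\label{eq:model}
\mathbb P(X)=\frac{\mathcal W(X)}{Z},\qquad
\mathcal W(X)=\exp\Bigl(\sum_{uv\in E(G)}J_{uv}x_ux_v\Bigr),\qquad Z=\sum_X\mathcal W(X).
\end{equation}
\emph{Inference} is the computation of $Z$, and \emph{sampling} is the generation of $X$ with law $\mathbb P$. The \emph{strength} of a vertex $v$ is $\sum_{e\ni v}|J_e|$. If the degrees are at most $\Delta$ and $|J_e|\le\beta$, then all strengths are at most $\beta\Delta$.

The numbers $e^{J_e}$ are given as rationals in binary. We write $L\ge N$ for the length of the whole input, and we count bit operations. An \emph{FPRAS} returns, with probability at least $3/4$, a number in $[(1-\varepsilon)Z,(1+\varepsilon)Z]$ in time polynomial in $L$ and $1/\varepsilon$.

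\textbf{Related work.}
Pfaffian methods solve \eqref{eq:model} on planar graphs \cite{kasteleyn,fisher} and on graphs of bounded genus \cite{gl,tesler}. The closest work to ours is by Likhosherstov, Maximov and Chertkov \cite{lmc,lmc2}. Their main theorem \cite[Theorem 1]{lmc} gives polynomial inference and sampling for graphs supplied with a \emph{$c$-nice decomposition}. This is a tree of components glued along sets of at most three vertices, in which each component either has at most $c$ vertices or stays planar when its gluing sets are completed to cliques. They deduce an algorithm with $O(N^{3/2})$ arithmetic operations for $K_5$-minor-free graphs.

Graphs excluding a larger minor require two more ingredients \cite{rs}: \emph{apices}, which have arbitrary neighbors, and \emph{vortices}, which are thin nonplanar layers along a face. Both obstruct Pfaffian methods. One apex simulates a magnetic field, which makes the planar problem NP-hard \cite{barahona}. One vortex makes counting perfect matchings \#P-hard, already on $K_8$-minor-free graphs \cite{cx}. Thilikos and Wiederrecht \cite{tw} showed that vortices mark the exact boundary of tractability for counting perfect matchings on minor-closed classes.

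On general graphs there is an FPRAS for ferromagnets \cite{js93}. For antiferromagnets of degree three at low temperature there is none unless $\mathrm{NP}=\mathrm{RP}$ \cite{ss,gsv}. On planar graphs, cutting into simple pieces approximates $\log Z$ for many spin systems, including some for which approximating $Z$ is NP-hard \cite{gjm}. We know of no earlier FPRAS or polynomial sampler that covers an arbitrary excluded minor, arbitrary signs and low temperature.

\textbf{Contribution.}
We extend the family of \cite{lmc} to decompositions with bounded genus, larger gluing sets, apices and vortices. If the apices and vortex vertices have bounded strength, then exact sampling takes polynomial expected time and $Z$ has an FPRAS (Theorem~\ref{th:main}). Without apices and vortices there is no condition on $J$ and inference is exact, so the family of \cite{lmc} is a special case. The gain is in generality: on that special case their algorithm remains faster.

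It follows that, for models of bounded strength, $K_5$ may be replaced by any graph $H$ (Theorem~\ref{th:minor}). Exact inference for such models is \#P-hard when $H=K_8$ (Theorem~\ref{th:hard}). Exact sampling therefore stays tractable beyond the range of exact inference.

\textbf{Relation to other algorithms.}
From \cite{lmc} we take the two passes over the tree, the replacement of a three-spin message by a triangle, and conditioning by contraction. The new step is the treatment of vortices. We run a Markov chain on the points where domain walls enter the vortices, and we sum out the embedded part with Pfaffians at every move.

The analysis exchanges walls between two configurations, in the spirit of the canonical paths of Jerrum and Sinclair \cite{js89} and McQuillan's winding method \cite{mcq}. Since the exchanged walls do not cross, they can be ordered so that the vortices are disturbed in only logarithmically many places at a time. Orderings of logarithmic cutwidth were used for Glauber dynamics in \cite{bkmp}. Here it is the system of walls that has small cutwidth, while the graph may have treewidth of order $\sqrt N$. Exact samples are obtained by rejection, as in \cite{jvv}, and by a rare brute-force correction, as in \cite{glmp}.

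\textbf{Structure.}
Section~\ref{sec:alg} states and proves the main theorem. Section~\ref{sec:minor} applies it to minor-free graphs, and Section~\ref{sec:hard} shows that the restrictions in that application are needed. Section~\ref{sec:concl} concludes. The construction of the decomposition is in the appendix.

\section{Algorithm}\label{sec:alg}

After stating the result, we develop two tools for embedded graphs: conditioning (Section~\ref{sec:cond}) and the Markov chain (Section~\ref{sec:chain}). Section~\ref{sec:comp} combines them to process one component. Sections~\ref{sec:inf} and~\ref{sec:samp} process the whole tree.

\subsection{Framed decompositions and the main result}

Let $k\ge3$. A \emph{$k$-frame} consists of the following data.
\begin{enumerate}
\item A connected simple graph $\Gamma$, cellularly embedded in a closed surface of Euler genus at most $k$. At most $k$ faces are designated as \emph{holes}, and they are bounded by pairwise disjoint cycles. Every other face is a triangle.
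\item For each hole, with boundary cycle $u_1,\dots,u_q$, a sequence of \emph{bags} $B_1,\dots,B_q$, called its \emph{vortex}. We require $u_j\in B_j$ and $|B_j|\le k$. A bag consists of vertices of this cycle and of \emph{inner} vertices, which are not in $\Gamma$. The indices of the bags containing any given vertex form an interval. Bags of different holes are disjoint.
\end{enumerate}
A set of vertices is \emph{supported} by the frame if it lies in a bag or is a clique of $\Gamma$ with at most three vertices.

Let $(T,(V_t)_{t\in T})$ be a rooted tree decomposition of $G$. As in \cite{lmc}, the \emph{navel} $K_t$ is the intersection of $V_t$ with the set of its parent, and the root has an empty navel. The decomposition is \emph{$k$-framed} if every node $t$ comes with a set of \emph{apices} $A_t\subseteq V_t$ and a $k$-frame such that:
\begin{enumerate}
\item $|A_t|\le k$ and $|K_t|\le k$;
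\item every vertex of $V_t\setminus A_t$ is a vertex of the frame;
\item the frame supports every edge of $G[V_t\setminus A_t]$, and it supports $K_c\setminus A_t$ for every child $c$ of $t$.
\end{enumerate}
The other vertices of the frame are \emph{dummies}, regarded as distinct from the vertices of $G$. A vertex of $V_t$ is \emph{exceptional at $t$} if it lies in $A_t$ or in a bag of the frame of $t$.

\begin{theorem}\label{th:main}
Suppose we are given a zero-field Ising model, a $k$-framed decomposition of its graph, and an integer $\lambda\ge0$ bounding the strength of every vertex that is exceptional at some node. Then:
\begin{enumerate}
\item a configuration with law exactly $\mathbb P$ can be drawn in expected time $L^{O(k+k^2\lambda)}$;
\item for $0<\varepsilon\le1$, the value $Z$ can be estimated within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time $L^{O(k+k^2\lambda)}\varepsilon^{-O(1)}$;
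\item if there are no apices and no holes, $Z$ can be computed exactly and deterministically in time $L^{O(k)}$.
\end{enumerate}
\end{theorem}

Below, $\Lambda$ stands for a quantity of the form $L^{O(k+k^2\lambda)}$, whose absolute constant may change between occurrences. Our algorithms toss coins with rational biases. Each toss can be simulated exactly with an expected constant number of fair bits.

\begin{remark}
A $c$-nice decomposition yields a $\max(3,c^2)$-framed decomposition without exceptional vertices. Complete the gluing sets to cliques. Each component then has Euler genus at most $c^2$, and it can be triangulated with dummies as described in the appendix.

For an example with a vortex, take a square grid and add all edges between boundary vertices at distance at most $d$ along the boundary cycle $u_1,\dots,u_q$. Use the bags $B_j=\{u_1,\dots,u_d\}\cup\{u_j,\dots,u_{\min(j+d,q)}\}$. Only the boundary vertices need to have bounded strength.
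\end{remark}

\subsection{Inference and sampling conditioned on a few connected sets}\label{sec:cond}

For a spin configuration $x$ on a graph $\Gamma$, define its \emph{wall vector} $y(x)\in\mathbb F_2^{E(\Gamma)}$ by $y_{uv}=1$ if and only if $x_u\ne x_v$. We identify such vectors with edge sets. Up to a constant, a zero-field weight has the form $w(y(x))$, where $w(y)=\prod_{e\in y}w_e$ and $w_e>0$.

We use the following known result. It combines Fisher's reduction to perfect matchings \cite{fisher}, which preserves the surface, with the Pfaffian formulas of \cite{gl,tesler}.

\begin{theorem}\label{th:genus}
Given a graph embedded in a surface of Euler genus $g$ and positive rational weights $w_e$, the sum $\sum_xw(y(x))$ can be computed in time $2^{O(g)}$ times a polynomial in the input length.
\end{theorem}

\begin{lemma}\label{lem:cond}
Let $\Gamma$ be connected and embedded with Euler genus $g$. Fix the spins on a set that induces at most $q$ connected components. Then computing the conditional sum of $w(y(x))$ and drawing an exact conditional sample take time $2^{O(g+q)}$ times a polynomial in the input length.
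\end{lemma}

\begin{proof}
By symmetry we may assume that at least one spin is fixed. Edges between fixed vertices contribute a constant. For an edge $e$ from a free vertex to a vertex fixed to $-1$, extract a factor $w_e$ and replace $w_e$ by $1/w_e$. All fixed spins may now be taken to be $+1$.

Contract each fixed component. Identify the resulting vertices, using at most $q-1$ new handles, and merge parallel edges by multiplying their weights. The new graph has Euler genus at most $g+2q$ and one fixed spin. Its conditional sum is half its unconditional sum, which Theorem~\ref{th:genus} computes.

To sample, fix the free spins one by one with their conditional probabilities, always choosing a neighbor of a fixed vertex. The number of fixed components never increases.
\end{proof}

\subsection{A Markov chain on the ends of domain walls}\label{sec:chain}

Let $\Gamma$ be the embedded graph of a $k$-frame, let $\ell=|E(\Gamma)|$, and fix the spins of at most $k$ of its vertices. Let $\mathcal Y$ be the set of wall vectors of the configurations that respect these spins. It is a coset of the linear space $\mathcal Y_0$ of wall vectors of configurations that are constant on the fixed vertices.

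Let $\partial$ be the set of \emph{hole edges}, that is, edges on the boundary cycles of the holes. For $M\subseteq\partial$, let $r(M)$ be the number of pairs of cyclically consecutive hole edges of which exactly one lies in $M$.

\begin{lemma}\label{lem:paths}
For every $D\in\mathcal Y_0$ there are edge sets $\varnothing=U_0\subseteq U_1\subseteq\dots\subseteq U_\ell=D$ such that:
\begin{enumerate}
\item[(a)] every $U_i$ belongs to $\mathcal Y_0$;
\item[(b)] every $U_i\setminus U_{i-1}$ contains at most $6k+2$ hole edges;
\item[(c)] for every $i$ there is $M_i\subseteq\partial$ with $M_i\cap D=U_i\cap\partial$ and $r(M_i)=O(k\log\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Strands.} Call the faces other than holes \emph{ordinary}. Let $\mathcal C$ be the space of edge sets that meet every ordinary face in zero or two edges. Every wall vector lies in $\mathcal C$.

Suppose there are $f$ ordinary faces and $p$ holes, and the Euler genus is $g$. Since the dual graph is connected, the $f$ parity constraints defining $\mathcal C$ have rank at least $f-1$. The wall vectors form a space of dimension $|V(\Gamma)|-1$. By Euler's formula, its codimension in $\mathcal C$ is at most
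\[
(\ell-f+1)-(|V(\Gamma)|-1)=g+p.
\]
The fixed vertices add at most $k$ constraints, so
\begin{equation}\label{eq:codim}
\dim(\mathcal C/\mathcal Y_0)\le3k.
\end{equation}

In every ordinary face containing two edges of $D$, link these two edges. A hole edge of $D$ has one link, and every other edge of $D$ has two. Thus $D$ splits into \emph{strands}. An open strand is a path of links whose two ends are its only hole edges. A closed strand is a cycle of links and has no hole edge. Every strand belongs to $\mathcal C$. Joining the midpoints of linked edges draws the strands as disjoint curves outside the holes.

\textbf{Ordering the strands.} Define a multigraph $Q$ with vertex set $\partial$. It has a \emph{rim} edge for each pair of consecutive hole edges and a \emph{chord} between the ends of each open strand. The curves above, together with the hole boundaries, embed $Q$ in the surface.

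Put a new vertex in each hole and join it to all vertices of $Q$ on that hole. Identify the new vertices, using fewer than $k$ handles. The resulting graph has Euler genus at most $3k$ and a vertex adjacent to all others. A graph of Euler genus $g$ and radius $d$ has treewidth $O((g+1)d)$ \cite{eppstein,dmw}. Hence $Q$ has treewidth $O(k)$.

Contract the chords to obtain $Q'$. This multigraph has treewidth $O(k)$ and degrees at most four. Each of its subgraphs has a separator of size $O(k)$ whose removal leaves components with at most half as many vertices. Order $V(Q')$ by listing such a separator first and then the components one after another, each ordered recursively. For any prefix of this order, every edge leaving the prefix meets a separator on a single branch of the recursion. There are $O(\log\ell)$ such separators, so $O(k\log\ell)$ edges leave the prefix.

List the open strands in this order, followed by the closed strands. Let $W_i$ be the union of the first $i$ strands. Choose a prefix of $V(Q')$ containing exactly the open strands of $W_i$, and let $M_i'$ be the set of hole edges it represents. The edges leaving the prefix are exactly the rim edges counted by $r(M'_i)$. Therefore
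\[
M_i'\cap D=W_i\cap\partial,\qquad r(M_i')=O(k\log\ell).
\]

\textbf{Staying in $\mathcal Y_0$.} Process the strands in order, keeping a buffer of strands whose classes in $\mathcal C/\mathcal Y_0$ are linearly independent. At step $i$, add the $i$th strand to the buffer. If the classes remain independent, set $U_i=U_{i-1}$. Otherwise some subfamily containing the new strand has sum zero. Remove that subfamily from the buffer and add its edges to $U_{i-1}$ to form $U_i$.

This gives (a). By \eqref{eq:codim}, at most $3k+1$ strands are added in one step, which gives (b). The set $U_i$ is $W_i$ with at most $3k$ buffered strands removed. Delete their ends from $M_i'$ to obtain $M_i$. This increases $r$ by at most $12k$, which gives (c).

Finally, $D\in\mathcal Y_0$, so the classes in the last buffer sum to zero. They are independent, so that buffer is empty and the last set is $D$. Repeat it to reach length $\ell$.
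\end{proof}

Let $\Omega=\{y|_\partial:y\in\mathcal Y\}$. Call a function $\Phi:\Omega\to\mathbb R_{>0}$ \emph{$\gamma$-local} if
\begin{equation}\label{eq:local}
\Phi(a)\Phi(a')\le e^{\gamma(r(M)+k)+12}\,\Phi(b)\Phi(b')
\end{equation}
whenever $a,a',b,b'\in\Omega$ and the pair $b,b'$ is obtained from $a,a'$ by exchanging their coordinates in $M$. Let $\mu(y)\propto w(y)\Phi(y|_\partial)$ be a distribution on $\mathcal Y$, and let $\pi$ be its marginal on $\Omega$, extended by zero outside $\Omega$.

The \emph{wall chain} on $\Omega$ stays put with probability $1/2$. Otherwise it chooses uniformly a set of at most $6k+2$ hole edges, flips these coordinates of the current state $a$ to obtain $b$, and moves to $b$ with probability $\min(1,\pi(b)/\pi(a))$. It is reversible with respect to $\pi$. If there are no holes, it has only one state.

\begin{lemma}\label{lem:gap}
If $\Phi$ is $\gamma$-local, then the wall chain has spectral gap at least $\ell^{-O(k+k\gamma)}$, for all positive weights $w_e$.
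\end{lemma}

\begin{proof}
Fix one sequence from Lemma~\ref{lem:paths} for each $D\in\mathcal Y_0$. Given $y,y'\in\mathcal Y$, take $D=y+y'$ and put
\[
z_i=y+U_i,\qquad z_i'=y'+U_i,\qquad a_i=z_i|_\partial.
\]
By (a), $z_i,z_i'\in\mathcal Y$. Also $z_0=y$ and $z_\ell=y'$.

The pair $z_i,z_i'$ arises from $y,y'$ by exchanging the coordinates in $U_i$, so $w(z_i)w(z_i')=w(y)w(y')$. Since $y$ and $y'$ agree outside $D$, on $\partial$ this is the exchange on $M_i$. By (c) and \eqref{eq:local},
\[
\mu(y)\mu(y')\le R\,\mu(z_i)\mu(z_i'),\qquad R=e^{12}\ell^{O(k\gamma)}.
\]
For fixed $i$, the map $(y,y')\mapsto(z_i,z_i')$ preserves $D$, so it is an involution of $\mathcal Y^2$. Let $y,y'$ be independent with law $\mu$. Summing the last inequality gives $\Pr(a_i=a)\le R\pi(a)$ for all $i$ and $a$. Consequently
\[
\Pr(a_{i-1}=a,\ a_i=b)\le R\min(\pi(a),\pi(b)).
\]

Write $a\sim b$ if $a$ and $b$ differ in at most $6k+2$ coordinates. By (b) and the Cauchy--Schwarz inequality, every $\varphi:\Omega\to\mathbb R$ satisfies
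\begin{align*}
\operatorname{Var}_\pi\varphi
&=\tfrac12\,\mathbb E\bigl(\varphi(a_0)-\varphi(a_\ell)\bigr)^2
\le\frac\ell2\sum_{i=1}^\ell\mathbb E\bigl(\varphi(a_{i-1})-\varphi(a_i)\bigr)^2\\
&\le\frac{\ell^2R}2\sum_{a\sim b}\min(\pi(a),\pi(b))\bigl(\varphi(a)-\varphi(b)\bigr)^2.
\end{align*}
The last sum, over ordered pairs, is $4n_0$ times the Dirichlet form of the chain, where $n_0\le(\ell+1)^{6k+2}$ is the number of proposals. The gap is therefore at least $1/(2\ell^2Rn_0)$.
\end{proof}

\subsection{Processing one component}\label{sec:comp}

It is convenient to allow the spin value $0$, which switches off all interactions at a vertex. Fix a node $t$. A \emph{factor} is a positive rational function $f$ of the spins in $\{0,\pm1\}$ on a set $I\subseteq V_t$ of size at most $k$. We require that $f$ is \emph{even}, meaning $f(-x)=f(x)$, and that $I\setminus A_t$ is supported by the frame. A family of factors is \emph{valid} if it has the following property.
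\begin{quote}
$(\star)$ For every subfamily, every $x\in\{0,\pm1\}^{V_t}$, and every set $Y$ of vertices exceptional at $t$, setting the spins in $Y$ to zero changes the logarithm of the product of the subfamily by at most $\lambda|Y|+2$.
\end{quote}
Let $P(x)$ be the product of all the factors. Given $s\in\{0,\pm1\}^{K_t}$, let $S$ be the sum of $P(x)$ over all $x$ that equal $s$ on $K_t$ and take values $\pm1$ elsewhere.

\begin{lemma}\label{lem:comp}
Let $0<\delta<1$ and $h\ge2$. Consider a valid family of $O(L)$ factors whose values lie in $[2^{-3L},2^{3L}]$ and have bit length $O(L+\log(1/\delta))$. There are two routines, each running in time $\Lambda(h/\delta)^{O(1)}$, whose outputs are within total variation distance $2^{-h}$ of, respectively,
\begin{enumerate}
\item[(i)] a configuration with law $P(x)/S$;
\item[(ii)] a random variable $\widehat S$ with $\mathbb E\widehat S=S$ that always lies in $[e^{-\delta}S,e^{\delta}S]$.
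\end{enumerate}
If $\delta\ge1/(4L)$, they use at most $\Lambda\log h$ bits of memory.
\end{lemma}

\begin{proof}
\textbf{Removing the apices.} Substitute $0$ for each navel vertex with $s_v=0$. Add to the apex set all remaining navel vertices that lie in bags. In both cases leave a dummy at the vertex's place in the frame. There are now at most $2k$ apices, all of them exceptional. The other fixed vertices lie in $\Gamma$ and are not on holes.

Give every dummy a free spin $\pm1$, on which no factor depends. This multiplies $S$ by a known power of two, which we suppress. All sums and distributions below respect the fixed spins.

Set the apices to zero in every factor. Each factor is still even, and it now depends on a supported set. If this set lies in a bag, assign the factor to one such bag. Let $\psi(x)$ be the product of the factors so assigned.

Each remaining factor depends on a clique of $\Gamma$ with at most three vertices. As observed in \cite{lmc}, it is a constant times a product of edge weights. This is clear for at most two vertices. For three, let $f_0$ be the value when the spins agree and $f_i$ the value when spin $i$ differs from the other two. Take the constant $f_0$ and $w_{12}=\sqrt{f_1f_2/(f_0f_3)}$, and define $w_{13},w_{23}$ symmetrically.

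After rounding, we obtain rationals $c_0,w_e>0$ such that $c_0w(y(x))$ is within a factor $2$ of the product of these remaining factors, for every $x$. By $(\star)$,
\begin{equation}\label{eq:ref}
\Bigl|\log\frac{P(x)}{c_0\,w(y(x))\,\psi(x)}\Bigr|\le2k\lambda+2+\log2.
\end{equation}

\textbf{The vortex weight is local.} Let $\Phi$ be the sum of $\psi$ over the inner spins. It is a function of the spins on the hole cycles. The vortices are disjoint and the factors are even, so $\Phi$ is unchanged when all spins on one hole are flipped. Hence $\Phi$ depends only on $a(x)=y(x)|_\partial$. Dynamic programming along the bags computes $\Phi$, and samples the inner spins given the hole spins, in time $2^{O(k)}$ times a polynomial.

Let $b,b'$ arise from $a,a'$ by an exchange on $M$. Form a set $E^*$ of hole edges by taking the closing edge $u_qu_1$ of every hole and one edge from each pair counted by $r(M)$. Then $|E^*|\le r(M)+k$. Deleting $E^*$ cuts the hole cycles into paths. The edges of each path lie all inside $M$ or all outside $M$.

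Let $Y$ be the union of the sets $B_j\cap B_{j+1}$ over the non-closing edges $u_ju_{j+1}\in E^*$. Define $\Phi^*$ by the same sum as $\Phi$, but with zero substituted in all factors for the spins in $Y$. By $(\star)$,
\[
|\log\Phi-\log\Phi^*|\le k\lambda(r(M)+k)+2.
\]
All bags containing a given vertex outside $Y$ belong to a single path. Hence $\Phi^*$ is a constant times a product over the paths, in which each term is an even function of the spins on its path. Such a term depends only on the wall coordinates along that path. The exchange either swaps all these coordinates or swaps none, so $\Phi^*(a)\Phi^*(a')=\Phi^*(b)\Phi^*(b')$. Thus
\begin{equation}\label{eq:vortex}
\Phi(a)\Phi(a')\le e^{4k\lambda(r(M)+k)+8}\,\Phi(b)\Phi(b').
\end{equation}

\textbf{Interpolating weights.} The bounds on the factors give an integer $m=L^{O(1)}$ with $m\ge1+\max_a|\log_2\Phi(a)|$. For $0\le j\le m$ define
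\[
\Phi_j(a)=2^{\lfloor(j/m)\lfloor\log_2\Phi(a)\rfloor\rfloor},\qquad
\rho_j(x)=c_0\,w(y(x))\,\Phi_j(a(x))\,\frac{\psi(x)}{\Phi(a(x))},
\]
and put $\rho_{m+1}=P$. We have $\Phi^{j/m}/4\le\Phi_j\le\Phi^{j/m}$. Since $16e^8<e^{12}$, inequality \eqref{eq:vortex} shows that every $\Phi_j$ is $4k\lambda$-local.

For $j<m$, the ratio $\rho_{j+1}/\rho_j$ lies in $[1/2,2]$. Together with \eqref{eq:ref}, this gives
\begin{equation}\label{eq:ratio}
C^{-1}\le\rho_{j+1}(x)/\rho_j(x)\le C\quad(0\le j\le m),\qquad C=4\cdot3^{2k\lambda+2}.
\end{equation}
Write $Z_j=\sum_x\rho_j(x)$, so that $Z_{m+1}=S$. Since $\Phi_0=1$ and $\psi/\Phi$ sums to one over the inner spins, Lemma~\ref{lem:cond} computes $Z_0$ exactly.

To sample from $\rho_j/Z_j$ for $j\le m$, first run the wall chain for $\Phi_j$, starting from the hole coordinates of any configuration that respects the fixed spins. Each $y\in\mathcal Y$ comes from the same number of configurations on $\Gamma$, so the stationary law is the marginal of $a(x)$ under $\rho_j/Z_j$.

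The transition probabilities can be computed exactly. A vector $a$ is consistent with at most $2^k$ assignments of the hole spins. For each assignment, the fixed set has at most $2k$ components, so Lemma~\ref{lem:cond} applies. A lazy reversible chain is within distance $\eta$ of stationarity after $\mathrm{gap}^{-1}\log(1/(\eta\min\pi))$ steps. Here $\log(1/\min\pi)=L^{O(1)}$, so by Lemma~\ref{lem:gap}, $\Lambda\log(2/\eta)$ steps suffice.

Given $a$, choose one of the assignments of the hole spins in proportion to its conditional sum. Draw the other spins of $\Gamma$ by Lemma~\ref{lem:cond}, the inner spins by dynamic programming, and the free apex spins uniformly. These steps are exact.

\textbf{The two routines.} A \emph{$j$-trial} draws $x$ from $\rho_j/Z_j$ and succeeds with probability $\rho_{j+1}(x)/(C\rho_j(x))$. Assume for the moment that the draws are exact. By \eqref{eq:ratio} the trial is well defined, and it succeeds with probability $p_j=Z_{j+1}/(CZ_j)\ge C^{-2}$.

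For (i), perform $O(C^2h)$ independent $m$-trials and return the configuration of the first successful one, or a default configuration if all fail. A successful trial has law $P/S$, and all trials fail with probability at most $2^{-h-1}$.

For (ii), let $\widehat p_j$ be the fraction of successes in $n$ independent $j$-trials, and return
\[
S'=Z_0\prod_{j=0}^m(C\widehat p_j).
\]
Independence gives $\mathbb ES'=S$, and always $0\le S'\le C^{2m+2}S$. By Hoeffding's inequality, a choice of $n=O(C^4m^2\delta^{-2}\log(2m/\zeta))$ places $S'$ in $[e^{-\delta}S,e^\delta S]$ except with probability $\zeta$.

To define $\widehat S$, which is needed only in the analysis, first replace $S'$ by $S$ on this exceptional event. The mean moves by at most $\zeta C^{2m+2}S$. Restore it by mixing in the opposite endpoint of the interval, with probability at most $2\zeta C^{2m+2}/\delta$. For $\zeta=2^{-h-3}\delta C^{-2m-2}$, the laws of $S'$ and $\widehat S$ are within distance $2^{-h-1}$.

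In both routines, run each wall chain to accuracy $2^{-h-1}$ divided by the number of trials. The stated error and time bounds follow. The parameter $h$ affects only the numbers of steps and trials. We store only the current state, counters, and the product defining $S'$, which gives the memory bound.
\end{proof}

We call the random objects in (i) and (ii) the \emph{ideal} outputs. If $(\star)$ fails, we cap all acceptance probabilities at one. The routines then keep their time and memory bounds.

\subsection{Inference algorithm}\label{sec:inf}

We prove parts 2 and 3 of Theorem~\ref{th:main}. Assign each edge of $G$ to the node closest to the root that contains both its ends, and let $E_t$ be the set assigned to $t$. Let $T_t$ be the subtree rooted at $t$, and let $V_{\le t}$ and $E_{\le t}$ be the corresponding unions over $T_t$. For $s\in\{0,\pm1\}^{K_t}$ define the \emph{message}
\[
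F_t(s)=\sum_{x\in\{\pm1\}^{V_{\le t}\setminus K_t}}\exp\Bigl(\sum_{uv\in E_{\le t}}J_{uv}x_ux_v\Bigr),\qquad\text{where }x|_{K_t}=s.
\]
Messages are even and lie in $[2^{-L},2^{2L}]$. The message at the root is $Z$. With $c$ ranging over the children of $t$,
\begin{equation}\label{eq:dp}
F_t(s)=\sum_{x\in\{\pm1\}^{V_t\setminus K_t}}\ \prod_{uv\in E_t}e^{J_{uv}x_ux_v}\prod_cF_c(x|_{K_c}).
\end{equation}

Setting $x_v$ to zero changes $\log F_c$ by at most the sum of $|J_e|$ over the edges of $E_{\le c}$ at $v$. The set $E_t$ and the sets $E_{\le c}$ are pairwise disjoint. So the factors in \eqref{eq:dp} satisfy $(\star)$ even without the additive constant $2$.

Put $\delta=\varepsilon/(4|T|)$. We compute tables $\widehat F_t$ from the leaves to the root. Let $P_t(x)$ be the summand of \eqref{eq:dp} with each $F_c$ replaced by $\widehat F_c$, and let $S_t(s)$ be the corresponding sum. For each pair $\{s,-s\}$, estimate $S_t(s)$ once by Lemma~\ref{lem:comp}(ii). Clamp the result to $[2^{-L-1},2^{2L+1}]$, round it within a factor $e^{\pm\delta}$ to $O(\log(1/\delta))$ significant bits, and store it as $\widehat F_t(s)=\widehat F_t(-s)$.

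Suppose that all outputs are ideal. We claim that
\begin{equation}\label{eq:err}
\Bigl|\log\frac{\widehat F_t(s)}{S_t(s)}\Bigr|\le2\delta,\qquad
\Bigl|\log\frac{\widehat F_t(s)}{F_t(s)}\Bigr|\le2\delta|T_t|.
\end{equation}
By induction, the logarithmic errors of the children's tables add up to at most $2\delta(|T_t|-1)\le1/2$. Hence the factors of $P_t$ are valid and Lemma~\ref{lem:comp} applies. By positivity, $|\log(S_t(s)/F_t(s))|\le2\delta(|T_t|-1)$. The estimate is therefore within a factor $2$ of $F_t(s)$, and clamping has no effect. Estimation and rounding each add an error of at most $\delta$, which proves \eqref{eq:err}.

At the root we obtain $Z$ within a factor $e^{\pm\varepsilon/2}$. There are at most $3^k|T|$ calls. With $2^{-h}\le1/(4\cdot3^k|T|)$, the real and ideal runs can be coupled to agree with probability at least $3/4$. This proves part 2.

If there are no apices or holes, each $P_t$ is a constant times a product of edge weights on the graph of its frame. Rounding these weights and applying Lemma~\ref{lem:cond} gives $S_t(s)$ within $e^{\pm\delta}$ deterministically, in time $2^{O(k)}(L+\log(1/\delta))^{O(1)}$. Multiplying $Z$ by the numerators and denominators of all the $e^{J_e}$ gives an integer of size at most $2^{3L}$. Taking $\varepsilon=2^{-3L-2}$ determines this integer, which proves part 3.

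\subsection{Sampling algorithm}\label{sec:samp}

It remains to prove part 1. Sampling from approximate tables introduces a bias, which we remove in two stages.

\textbf{An exact sampler from ideal outputs.} Compute the tables with $\varepsilon=1$, so that $\delta=1/(4|T|)$. A \emph{round} visits the nodes from the root to the leaves. At $t$, the navel spins $s_t$ are already known, and the other spins of $V_t$ are drawn by Lemma~\ref{lem:comp}(i). With ideal outputs, the round proposes $X$ with probability
\begin{equation}\label{eq:proposal}
\prod_t\frac{P_t(X|_{V_t})}{S_t(s_t)}
=\frac{\mathcal W(X)}{\widehat Z}\prod_t\frac{\widehat F_t(s_t)}{S_t(s_t)},
\end{equation}
where $\widehat Z$ is the table entry at the root.

Next obtain fresh independent estimates $\widehat S_t$ of $S_t(s_t)$ by Lemma~\ref{lem:comp}(ii), and accept $X$ with probability
\[
\xi=\frac13\prod_t\frac{\widehat S_t}{\widehat F_t(s_t)}.
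\]
By \eqref{eq:err}, $\xi\in[e^{-3/4}/3,\,e^{3/4}/3]\subset[1/7,1]$. The estimates are unbiased, so given $X$ and the tables, $\xi$ has mean $\frac13\prod_tS_t(s_t)/\widehat F_t(s_t)$. Multiplying by \eqref{eq:proposal}, the round proposes and accepts $X$ with probability $\mathcal W(X)/(3\widehat Z)$. The first accepted configuration thus has law exactly $\mathbb P$.

\textbf{Correcting the real sampler.} Let $h\ge2$ be even. Stop after $O(h)$ rounds, returning a default configuration if none accepts. Use the real routines, each with error at most $2^{-h-1}$ divided by the total number of calls, and cap $\xi$ at one. By coupling, the output law $\nu$ is within distance $2^{-h}$ of $\mathbb P$.

This sampler takes at most $\Lambda_0h^{O(1)}$ steps and uses at most $\Lambda_0\log h$ bits of memory, for some fixed bound $\Lambda_0=L^{O(k+k^2\lambda)}$ with $\Lambda_0\ge L$. It is therefore a Markov process on $2^{O(\Lambda_0\log h)}$ memory states with rational transition probabilities. These probabilities have a common denominator of bit length $2^{O(\Lambda_0\log h)}$. Propagating the distribution step by step computes all of $\nu$ exactly in time $2^{O(\Lambda_0\log h)}$. The same time suffices to compute $\mathbb P$ by enumeration.

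Take $h$ to be a sufficiently large constant multiple of $\Lambda_0^2$, and put $\kappa=2^{-h/2}$. Since $\mathbb P(X)\ge2^{-3L}\ge\kappa$,
\[
\nu(X)\le\mathbb P(X)+\kappa^2\le(1+\kappa)\mathbb P(X).
\]
Hence $\nu'=(\mathbb P-(1-\kappa)\nu)/\kappa$ is a probability distribution. With probability $1-\kappa$, run the real sampler. With probability $\kappa$, compute $\nu'$ explicitly and sample from it. The output has law exactly $\mathbb P$.

The second branch costs $2^{O(\Lambda_0\log h)}\le1/\kappa$, so it adds $O(1)$ to the expected time. This completes the proof of Theorem~\ref{th:main}.\qed

\section{Application: $H$-minor-free zero-field Ising models}\label{sec:minor}

Framed decompositions are designed to match the structure theorem of Robertson and Seymour \cite{rs}.

\begin{theorem}\label{th:dec}
For every graph $H$ there is an integer $k$ such that every $H$-minor-free graph has a $k$-framed decomposition. For fixed $H$, one can be computed in polynomial time.
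\end{theorem}

Up to triangulating with dummies, the existence statement is \cite[Theorem 4]{dkmw}. The appendix derives the algorithmic statement from the algorithmic local structure theorem. Combining it with Theorem~\ref{th:main} gives the following.

\begin{theorem}\label{th:minor}
For every graph $H$ there is a constant $C_H$ with the following property. Given a zero-field Ising model on an $H$-minor-free graph with all strengths at most $\lambda$, one can draw an exact sample in expected time $O(L^{C_H(1+\lambda)})$. One can also estimate $Z$ within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time $O(L^{C_H(1+\lambda)}\varepsilon^{-O(1)})$.
\end{theorem}

\begin{proof}
Compute the decomposition of Theorem~\ref{th:dec}, which has polynomial size. Apply Theorem~\ref{th:main} with the bound $\lceil\lambda\rceil$.
\end{proof}

\begin{remark}
The running time is polynomial for bounded degree and $|J_e|\le\beta$, for every constant $\beta$ and every pattern of signs. It is quasipolynomial when $\lambda$ is polylogarithmic in $N$.
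\end{remark}

\section{Application: a classification of minor-closed classes}\label{sec:hard}

We now show that the three restrictions in Theorem~\ref{th:minor} are needed. Part 1 below is a short consequence of \cite{cx}, part 2 adapts Barahona's reduction \cite{barahona}, and part 3 is a special case of \cite{ss,gsv}.

\begin{theorem}\label{th:hard}
The following hold for zero-field Ising models.
\begin{enumerate}
\item Exact inference is \#P-hard on $K_8$-minor-free graphs with all strengths at most $1$.
\item Fix $\tau>0$. Unless $\mathrm{NP}=\mathrm{RP}$, there is neither an FPRAS nor a sampler with polynomial expected time on $K_6$-minor-free graphs with all strengths at most $N^\tau$.
\item Unless $\mathrm{NP}=\mathrm{RP}$, there is no FPRAS on general graphs with all strengths at most $3$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Counting perfect matchings in a $K_8$-minor-free graph $G$ is \#P-hard \cite{cx}. We may assume that every component of $G$ has even order. A spanning forest then contains an easily computed edge set $O$ in which every vertex has odd degree. Define
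\[
\Psi(p,q)=\sum_Fp^{|F\setminus O|}q^{|F\cap O|},
\]
where $F$ ranges over the edge sets with all degrees even. If $\tanh J_e=p$ outside $O$ and $\tanh J_e=q$ on $O$, the high-temperature expansion gives $Z=2^N\Psi(p,q)\prod_e\cosh J_e$.

Let $m=|E(G)|$, and let each of the two values of $e^{J_e}$ range over $1+i/(N(m+1))$ for $1\le i\le m+1$. All strengths are at most $1$, and these evaluations determine $\Psi$ by interpolation. The sets $F\triangle O$ are exactly the edge sets with all degrees odd. So the coefficient of $z^{N/2}$ in $z^{|O|}\Psi(z,1/z)$ is the number of perfect matchings.

2. Computing the independence number $\alpha$ of an $n$-vertex planar graph is NP-hard \cite{gjs}. Add an apex $o$; the new graph has no $K_6$ minor. Put $n_v=(1-x_ox_v)/2$ and
\[
\sigma(X)=\sum_vn_v-2\sum_{uv}n_un_v,
\]
with sums over the planar graph. Setting $n_v$ to zero at one end of an edge with $n_u=n_v=1$ increases $\sigma$, so $\max\sigma=\alpha$.

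Let $b=4^{n+1}$. The interactions $e^{J_{uv}}=b^{-1/2}$ and $e^{J_{ov}}=b^{(\deg v-1)/2}$ give weights proportional to $b^{\sigma(X)}$, with a known constant. We have $2b^\alpha\le\sum_Xb^{\sigma(X)}\le2^{n+1}b^\alpha$, so an estimate of $Z$ with $\varepsilon=1/2$ determines $\alpha$. A sample has $\sigma=\alpha$ with probability at least $1-2^n/b\ge3/4$. All strengths are $O(n^2)$, and adding polynomially many isolated vertices makes them at most $N^\tau$. Either algorithm would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.

3. By \cite{ss,gsv}, unless $\mathrm{NP}=\mathrm{RP}$ there is no FPRAS on graphs of maximum degree three for a fixed uniform interaction $J<0$ with $\tanh|J|>1/2$. Take $e^J=1/2$.
\end{proof}

Assuming $\mathrm{NP}\ne\mathrm{RP}$, Theorems~\ref{th:minor} and~\ref{th:hard} give a classification. \emph{A minor-closed class admits an FPRAS for the zero-field Ising model under every fixed bound on the strengths if and only if it is not the class of all graphs.}

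\section{Conclusion}\label{sec:concl}

The tree-of-components approach to zero-field Ising models extends to all the building blocks of minor-free graphs, provided that apices and vortex vertices have bounded strength. Sampling remains exact. Inference becomes approximate, and this loss is unavoidable unless $\mathrm{FP}=\#\mathrm P$. We have not optimized the running time, whose exponent grows with the excluded minor and the strength. We leave open whether that exponent can be made absolute, and whether the approximation scheme can be made deterministic.

\appendix
\section*{Appendix: Proof of Theorem \ref{th:dec}}

We follow the recursion in the proof of \cite[Theorem 4]{dkmw}, checking that it runs in polynomial time and produces frames. Replacing $H$ by a large clique, we may assume that it is nonplanar.

\textbf{The cited result.} Call a set $Q$ of $3\theta-2$ vertices \emph{unbreakable} if no separation of order less than $\theta$ has at least $\theta$ vertices of $Q$ on each side. Such a set defines a tangle of order $\theta$, whose small sides contain fewer than $\theta$ vertices of $Q$. We use the local structure theorem \cite[(3.1)]{rs} for this tangle, in the form of \cite[Theorem 1]{dkmw}. Polynomial algorithms for it are given in \cite{gkr,gsw}. It provides the following.

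For every $H$ there are integers $\alpha\ge1$ and $\theta\ge3\alpha+3$ and a polynomial algorithm that takes an $H$-minor-free graph $G'$ with an unbreakable set $Q$. It finds a set $A$ of at most $\alpha$ vertices and writes $G'-A$ as a union $G_0\cup G_1\cup\dots\cup G_n$ with these properties.
\begin{enumerate}
\item $G_0$ is embedded in a surface of Euler genus at most $\alpha$. The graphs $G_1,\dots,G_n$ meet one another only in $G_0$. Each $G_i$ with $i\ge1$ has a closed disc that meets the drawing exactly in $V(G_i)\cap V(G_0)$, on its boundary. The discs have disjoint interiors.
\item At most $\alpha$ of $G_1,\dots,G_n$ are \emph{large}, and these are pairwise disjoint. Each large graph has a path decomposition $X_1,\dots,X_q$ with $u_j\in X_j$ and $|X_j\cap X_{j+1}|\le\alpha$, where $u_1,\dots,u_q$ are the vertices around its disc in order. Each of the others is \emph{small} and shares at most three vertices with $G_0$.
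\item Call each set $X_j$, and the vertex set of each small graph, a \emph{piece}. Every piece contains fewer than $\theta$ vertices of $Q$.
\end{enumerate}
Property 3 is all we need from the statement that the near-embedding captures the tangle. A piece together with $A$ is one side of a separation of order at most $3\alpha+1<\theta$, and that side must be the small one.

For a small graph with vertex set $X$, put $\bd X=X\cap V(G_0)$. For a large graph, put
\[
\bd X_j=\{u_j\}\cup\bigl(X_j\cap(X_{j-1}\cup X_{j+1})\bigr),\qquad X_0=X_{q+1}=\varnothing.
\]
In either case $|\bd X|\le2\alpha+1$, and $\bd X$ contains every vertex of $X$ that lies in $G_0$ or in another piece.

\textbf{Building a frame.} Inside the disc of each small graph, draw the missing edges of the clique on its boundary vertices. Inside the disc of each large graph, draw the cycle $u_1,\dots,u_q$ and declare its interior a hole, with bags $B_j=\bd X_j$. The bags containing a given vertex still form an interval. If $q<3$, first append dummies with singleton bags. Erase any older edge parallel to an edge of a hole.

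Add dummies and edges outside the holes to make the embedded graph connected, with at least three vertices. Replace each face by one disc for each of its boundary walks. This does not increase the Euler genus.

Finally, consider each face that is not a hole, with boundary walk $v_1,\dots,v_d$. Insert a cycle of dummies $z_1,\dots,z_d$ and the edges $z_iv_i$ and $z_iv_{i+1}$, with indices modulo $d$. Join one further dummy to all the $z_i$. This triangulates the face and keeps the graph simple. The resulting frame supports every edge of $G_0$ and every set $\bd X$.

\textbf{The recursion.} A call receives an induced subgraph $G'$ of $G$ and a set $K\subseteq V(G')$ with $|K|\le3\theta-3$. It returns a decomposition of $G'$ whose root set $V_t$ contains $K$. The first call is $(G,\varnothing)$. A node all of whose vertices are apices is given a dummy triangle as its frame.

If $|V(G')|\le3\theta-2$, return one node with $V_t=A_t=V(G')$. Otherwise extend $K$ to a set $Q$ of size $3\theta-2$. Test whether $Q$ is unbreakable by trying all separators of size less than $\theta$ and all ways to distribute the components that meet $Q$. This takes polynomial time, as $\theta$ is fixed.

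\emph{Case 1: a separation $(U,U')$ of order less than $\theta$ has at least $\theta$ vertices of $Q$ on each side.} Put $V_t=A_t=Q\cup(U\cap U')$. Recurse on $(G'[U],U\cap V_t)$ and $(G'[U'],U'\cap V_t)$. Each new navel has size at most $(2\theta-2)+(\theta-1)=3\theta-3$.

\emph{Case 2: $Q$ is unbreakable.} Apply the cited result, build the frame above, and put
\[
A_t=A\cup Q,\qquad V_t=A_t\cup V(G_0)\cup\bigcup_X\bd X.
\]
Replace the vertices of $Q$ in the frame by dummies. For each piece $X$, recurse on $G'[X\cup A]$ with navel
\[
(X\cup A)\cap V_t=A\cup\bd X\cup(Q\cap X).
\]
This set has size at most $3\alpha+\theta\le3\theta-3$. Its part outside $A_t$ lies in $\bd X$ and is therefore supported. An edge of $G'[V_t\setminus A_t]$ either belongs to $G_0$ or has both ends in some $\bd X$, so it is supported too.

In both cases, the graphs passed to the children overlap only in $V_t$, and together with $G'[V_t]$ they cover $G'$. Attaching their decompositions to $t$ thus gives a tree decomposition. It is $k$-framed with $k=4\theta$.

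Finally, the sets of non-navel vertices passed to the children are pairwise disjoint subsets of $V(G')\setminus K$, and they avoid the nonempty set $Q\setminus K$. Hence at most $N$ calls recurse. Each takes polynomial time and has polynomially many children, so the whole construction takes polynomial time.\qed

\end{document}
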